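# THE EXPECTED NUMBER OF OPTIMUM TRANSPORTATION BASES FOR GUMBEL COSTS AND ARBITRARY MARGINS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A transportation problem $(C,M)$ is given by an $m\times n$ cost matrix $C=\{c_{ij}\}$ and by *margins* $M=(a_1,\dots,a_m;b_1,\dots,b_n)$, which are positive numbers with $\sum a_i=\sum b_j$. One minimizes $\sum c_{ij}x_{ij}$ over the nonnegative matrices with row sums $a_i$ and column sums $b_j$. We put $N=m+n$ and write $V$ for the set of all $N$ rows and columns.

Following Grabowski and Szwarc [8], we call a basis *optimal* if its reduced costs are nonnegative. This property depends on $C$ alone. They proved that a generic matrix has exactly $\binom{N-2}{m-1}$ optimal bases (see also [2]). Their optimal bases method (OBM), a dual simplex method, moves through such bases until it finds a feasible one. They recommended it for problems which share a cost matrix and have similar margins. They also observed that counting all the bases does not settle how many iterations are needed.

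Both matters lead to the following quantity. For a set $K$ of margins, let $\nu(K)$ be the number of optimal bases that are feasible for at least one $M\in K$. The count in [8] is the case where $K$ contains all margins. If $K$ is a segment in general position, then $\nu(K)-1$ is the number of iterations of the parametric form of the OBM.

We determine the mean of $\nu(K)$ for **every** convex $K$ when $C$ is a *Gumbel matrix*, that is, when the $c_{ij}$ are independent and $\mathbf P(c_{ij}>x)=\exp(-e^x)$. The profits $-c_{ij}$ then have the error law of the logit choice model. Multiplying $C$ by a positive number, or adding constants to its rows and columns, changes nothing below.

A subset of $V$ is *balanced* for $M$ if its total supply equals its total demand. A partition of $V$ is balanced if all its blocks are. The main result (theorem 4) is

$$\mathbf E\,\nu(K)=\frac1{(N-2)!}\sum_{\Pi}(N-1)^{|\Pi|-2}\prod_{S\in\Pi}(|S|-1)!,\tag{1}$$

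where $\Pi$ runs over the partitions of $V$ that are balanced for some $M\in K$.

Let $H_s=1+\frac12+\dots+\frac1s$ and $\lambda=(N-1)H_{m-1}$. For a Gumbel matrix, and for paths in general position chosen independently of it, (1) has the following consequences.

a) When a path of margins crosses the hyperplane on which a set $S$ is balanced, an iteration occurs with probability exactly $1/\binom{N-2}{|S|-1}$, wherever the crossing takes place (theorem 5).

b) Every segment takes at most $\lambda$ iterations on average. For $2\le m\le n$ the worst segment takes $N\ln m+O(N)$ (theorem 6). The bound does not depend on the sizes of the supplies and demands.

c) Suppose that all supplies and demands lie in a fixed interval $[1,\rho]$. Solving a problem from the initial basis of [8] takes $(\frac12+o(1))N\ln N$ iterations on average. Passing from $M$ to $M'$ takes $(\omega/\pi+o(1))N\ln N$, where $\omega$ is the angle between $M$ and $M'$ (theorem 7).

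d) All problems of a $d$-dimensional convex family are solved by a list of optimal bases of expected length at most $\sum_{r\le d}\lambda^r/r!$. For fixed $d$ and $m=n$, the order $(N\ln N)^d$ is attained (theorem 8).

For segments with margins in $[1,\rho]$, theorem 9 extends the bound $O(N\ln N)$, in probability, to a class of cost laws with an exponential lower tail.

For an unfavourable matrix, a segment can require exponentially many bases, as the networks of Zadeh [15] show. Polynomial bounds for all data are known for special dual rules [14] and for randomly chosen parametric paths [6], but for $m=n$ these bounds are at least quadratic. The classical average-case analyses of parametric simplex methods [1], [4] randomize the constraint matrix or its signs, so they do not cover transportation problems. The closest result for fixed margins and random costs appears to be that of Brunsch et al. [5]. For costs in $[0,1]$ with bounded densities it gives $O(mnN)$ augmentations of the successive shortest path method.

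The proof of (1) occupies sections 3–6. It turns the problem into a count of plane trees with nonnegative edge weights. Trees with positive edge weights were counted by Kochetkov [11], and bijectively by Lu and Song [12]. The coefficients in (1) are, up to sign, those of Kochetkov's formula, and theorem 3 is its counterpart for nonnegative weights. (Lu and Song mention a generating-function treatment of that case by Tutte.) We give a direct proof.

Two further ideas are borrowed. Conditioning random costs on a basis goes back to [7], and the passage to dual variables is used for the assignment problem in [13]. Sorting cones by the projection of a generic point is used for hyperplane arrangements in [10].

**2. Notation and definitions.** We identify $M$ with the vector $\theta\in\mathbb R^V$ equal to $a_i$ at row $i$ and to $-b_j$ at column $j$. Put $\theta(S)=\sum_{v\in S}\theta_v$. The margins form an open convex cone $\mathcal M$ in the Euclidean space $\mathcal H=\{\theta:\theta(V)=0\}$. We call $\theta$ *nondegenerate* if $\theta(S)\ne0$ for all $S\neq\emptyset,V$. A nonempty set balanced for some $\theta\in\mathcal M$ contains both a row and a column.

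A cell $(i,j)$ is regarded as an edge between row $i$ and column $j$, and a *basis* is a spanning tree $B$ made of cells. Let $g_{ij}\in\mathcal H$ be the vector with entry $1$ at row $i$, entry $-1$ at column $j$, and zeros elsewhere. Let $Q_B$ be the closed cone generated by the $g_{ij}$ with $(i,j)\in B$. The basis is *feasible* for $\theta$ if $\theta\in Q_B$. The coefficient of $g_{ij}$ in $\theta$ is the *basic variable* of $(i,j)$. It equals $\theta(S)$, where $S$ is the component of $B-(i,j)$ that contains row $i$.

The *potentials* of $B$ are the numbers $\alpha_i,\beta_j$ with $\beta_n=0$ and $\alpha_i+\beta_j=c_{ij}$ on $B$. The *reduced costs* are $c_{ij}-\alpha_i-\beta_j$. Independent costs with continuous laws almost surely have *property A* of [8]: no reduced cost outside a basis is zero. We assume this property throughout.

By linear programming duality, the cones of the optimal bases cover $\mathcal M$. If $B$ is optimal and $\theta$ is interior to $Q_B$, then the problem has a unique solution, with support $B$. Such a $\theta$ therefore lies in the cone of no other optimal basis. In particular, a nondegenerate $\theta$ has exactly one feasible optimal basis.

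For a partition $\Pi$ of $V$ put $L_\Pi=\{\theta:\theta(S)=0\text{ for all }S\in\Pi\}$. This subspace has codimension $|\Pi|-1$ in $\mathcal H$. If a forest has the components $\Pi$, its vectors $g_{ij}$ span $L_\Pi$.

Finally, with $d_v$ the degree of $v$ in $B$, define the *weights*

$$w(B)=\prod_{v\in V}(d_v-1)!,\qquad w(\Pi)=(N-1)^{|\Pi|-2}\prod_{S\in\Pi}(|S|-1)!.$$

The first formula is also used for forests without isolated vertices. For a tree it counts the embeddings in the plane.

**3. Probability that a basis is optimal.**

THEOREM 1. *For a Gumbel matrix, a given basis $B$ is optimal with probability $w(B)/(N-2)!$.*

Proof. The linear map from the $N-1$ free potentials to the costs of the cells of $B$ has determinant $\pm1$. Put $z_{ij}=e^{\alpha_i+\beta_j}$. A cell of $B$ contributes the density $z_{ij}e^{-z_{ij}}$. Any other cell has nonnegative reduced cost with probability $e^{-z_{ij}}$. The required probability is therefore

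$$\int\prod_ie^{d_i\alpha_i}\prod_je^{d_j\beta_j}\exp\Big(-\sum_ie^{\alpha_i}\sum_je^{\beta_j}\Big)\,d\alpha\,d\beta .$$

Substitute $y_j=e^{\beta_j}$, $Y=\sum_jy_j$ and $\xi_i=Ye^{\alpha_i}$, so that $y_n=1$. The row degrees sum to $N-1$, so the integral becomes

$$\prod_i\int_0^\infty\xi_i^{d_i-1}e^{-\xi_i}d\xi_i\;\cdot\int Y^{-(N-1)}\prod_{j<n}y_j^{d_j-1}\,dy .$$

The first factor is $\prod_i(d_i-1)!$. The column degrees also sum to $N-1$. Hence the second factor is Dirichlet's integral, equal to $\prod_j(d_j-1)!/(N-2)!$. ∎

REMARK 1. The same factorization gives the law of the potentials. Given that $B$ is optimal, the numbers $z_{ij}$ are jointly distributed as $\xi_i\zeta_j/\sum_l\zeta_l$, where the $\xi_i$ and $\zeta_j$ are independent gamma variables with shapes $d_i$ and $d_j$.

For nondegenerate margins exactly one feasible basis is optimal. We thus recover the formula of Dremov and Kochetkov [11].

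COROLLARY 1. *For all $m,n\ge1$ and nondegenerate $\theta\in\mathcal M$, the feasible bases have total weight $(N-2)!$.*

**4. A sum over trees.** Let $(x)_s=x(x+1)\cdots(x+s-1)$, with $(x)_0=1$. For a tree $T$ on $\{1,\dots,r\}$, let $d_p^+$ and $d_p^-$ be the numbers of neighbours of $p$ that are larger and smaller than $p$.

THEOREM 2. *For $r\ge2$,*

$$\sum_T\prod_{p=1}^r(x_p)_{d_p^+}(x_p)_{d_p^-}=x_1\cdots x_r\,(x_1+\dots+x_r+r-1)^{r-2}.\tag{2}$$

Proof. We use induction on $r$, the case $r=2$ being clear. Let $r\ge3$. Both sides have degree at most $2r-2$ and are divisible by every $x_p$. It suffices to show that they agree whenever some $x_p=-1$. Their difference is then divisible by $\prod_px_p(x_p+1)$, which has degree $2r$.

Let $x_p=-1$. Only trees with $d_p^+\le1$ and $d_p^-\le1$ contribute. Each of them arises from a unique tree $T'$ on the other vertices in one of two ways.

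1° The vertex $p$ subdivides an edge $qq'$ with $q<p<q'$. The term of $T'$ is multiplied by $(-1)^2=1$. Let $s$ be the number of such edges.

2° The vertex $p$ is attached as a leaf to some $q$. The term of $T'$ is multiplied by $-(x_q+d_q^+)$ if $q<p$, and by $-(x_q+d_q^-)$ if $q>p$. Here the degrees are taken in $T'$.

The sum $\sum_{q<p}d_q^++\sum_{q>p}d_q^-$ counts the $s$ edges of case 1° twice and the other edges of $T'$ once. It equals $r-2+s$. The multipliers therefore add up to $-(\sum_{q\ne p}x_q+r-2)$, whatever $T'$ is. By induction the left side of (2) equals

$$-\prod_{q\ne p}x_q\cdot\Big(\sum_{q\ne p}x_q+r-2\Big)^{r-2},$$

and so does the right side. ∎

**5. Weight of the set of feasible bases.** We now extend corollary 1 to degenerate margins.

THEOREM 3. *For every $\theta\in\mathcal M$,*

$$\sum_{B:\ \theta\in Q_B}w(B)=\sum_{\Pi:\ \theta\in L_\Pi}w(\Pi).\tag{3}$$

Proof. Choose $\delta>0$ smaller than all $|\theta_v|$, and smaller than the distance from $\theta$ to each set $Q_B$ or $L_\Pi$ that does not contain $\theta$. Choose $\eta\in\mathcal H$ with $\|\eta-\theta\|<\delta$ such that distinct nonempty sets $S$ have distinct means $\eta(S)/|S|$. This excludes only finitely many hyperplanes of $\mathcal H$. Let $\eta^\Pi$ be the orthogonal projection of $\eta$ on $L_\Pi$. It is obtained by subtracting from each coordinate the mean of its block.

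*Step 1. A partition is assigned to each basis.* The point of $Q_B$ nearest to $\eta$ is a positive combination of the vectors $g_{ij}$ of a unique forest $F\subset B$. Let $\Pi(B)$ be the partition of $V$ into components of $F$.

We apply the optimality conditions for projection on a cone. A forest $F\subset B$ with components $\Pi$ is the forest just described if and only if

(i) $\eta^\Pi$ is a positive combination of the $g_{ij}$, $(i,j)\in F$, and

(ii) $\langle\eta-\eta^\Pi,g_{ij}\rangle\le0$ for all $(i,j)\in B\setminus F$.

The nearest point is then $\eta^\Pi$. Each cell of $B\setminus F$ joins two different blocks, so (ii) says that the block of its row has a smaller mean than the block of its column.

*Step 2. $\theta\in Q_B$ if and only if $\theta\in L_{\Pi(B)}$.* The point $\eta^{\Pi(B)}$ is the projection of $\eta$ on each of these two convex sets. Projections do not increase distances. So if one of the sets contains $\theta$, then $\|\eta^{\Pi(B)}-\theta\|<\delta$. By the choice of $\delta$, the other set contains $\theta$ too.

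*Step 3. If $\theta\in L_\Pi$, the bases with $\Pi(B)=\Pi$ have total weight $w(\Pi)$.* List the blocks $S_1,\dots,S_r$ by increasing mean, and put $k_p=|S_p|$. Since $\|\eta^\Pi-\theta\|<\delta$, we have $\eta^\Pi\in\mathcal M$. The restriction of $\eta^\Pi$ to $S_p$ is a nondegenerate system of margins, because no nonempty proper subset of $S_p$ has the same mean as $S_p$. Condition (i) thus says that $F$ consists of one feasible basis for each restriction. By corollary 1 these forests have total weight $\prod_p(k_p-2)!$.

Fix such an $F$. To complete it in accordance with (ii), one chooses a tree $T$ on $\{1,\dots,r\}$ and, for each of its edges $pq$ with $p<q$, a row in $S_p$ and a column in $S_q$. Add the resulting cells one at a time. Each multiplies the weight by the product of the current degrees of its two ends.

The degrees of the rows of $S_p$ initially sum to $k_p-1$. This sum grows by one whenever a row of $S_p$ is used, and the same holds for columns. Summation over all choices for a fixed $T$ therefore multiplies $w(F)$ by

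$$\prod_p(k_p-1)_{d_p^+}(k_p-1)_{d_p^-}.$$

By theorem 2 the sum of these factors over $T$ is $(N-1)^{r-2}\prod_p(k_p-1)$. This value is also correct for $r=1$. Multiplying by $\prod_p(k_p-2)!$ gives $w(\Pi)$.

Steps 2 and 3 together prove (3). ∎

**6. Number of optimal bases for a convex set of margins.**

THEOREM 4. *For a Gumbel matrix and every convex set $K\subset\mathcal M$ chosen independently of it,*

$$\mathbf E\,\nu(K)=\frac1{(N-2)!}\sum_{\Pi:\ L_\Pi\cap K\ne\emptyset}w(\Pi).$$

Proof. Pick a point in each nonempty set $K\cap Q_B$ and $K\cap L_\Pi$, and replace $K$ by the convex hull of these points. Neither side changes, so we may assume that $K$ is a polytope. Theorem 3 gives the identity of functions

$$\sum_Bw(B)\,\mathbf 1_{K\cap Q_B}=\sum_\Pi w(\Pi)\,\mathbf 1_{K\cap L_\Pi}.$$

On the linear span of the indicator functions of polytopes there is a linear functional, the Euler characteristic, which takes the value 1 on every nonempty polytope ([3], section I.7). Applying it gives

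$$\sum_{B:\ Q_B\cap K\ne\emptyset}w(B)=\sum_{\Pi:\ L_\Pi\cap K\ne\emptyset}w(\Pi).$$

By theorem 1 the left side is $(N-2)!\,\mathbf E\,\nu(K)$. ∎

For a single point $K$, the theorem counts the vertices of the set of optimal dual solutions.

COROLLARY 2. *In the $n\times n$ assignment problem with a Gumbel matrix, the expected number of bases that are both feasible and optimal is*

$$\frac{n!\,(4n-2)!}{(2n-1)!\,(3n-1)!}=\Big(\frac{64}{27}+o(1)\Big)^n .$$

Proof. A set is balanced when it has equally many rows and columns. Let $c(t)$ be the generating function of the Catalan numbers, so that $\ln c(t)=\sum_{k\ge1}(2k-1)!\,t^k/k!^2$. The exponential formula gives, for the sum over balanced partitions,

$$\sum_\Pi x^{|\Pi|}\prod_{S\in\Pi}(|S|-1)!=n!^2\,[t^n]c(t)^x=n!^2\frac{x}{2n+x}\binom{2n+x}{n}.$$

Put $x=2n-1$ and divide by $x^2(2n-2)!$. ∎

**7. Number of iterations of the parametric OBM.** A polygonal path $\theta(t)$, $0\le t\le1$, in $\mathcal M$ is called *regular* if its ends and corners are nondegenerate and each of its points has at most one balanced pair $\{S,V\setminus S\}$ of nonempty sets. The finitely many degenerate points of such a path are its *crossings*. An arbitrarily small displacement of the ends and corners makes any polygonal path regular. Paths are always chosen independently of $C$.

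PROCEDURE 1. Start with the feasible optimal basis $B$ for $\theta(0)$.

Step 1. Increase $t$ until the basic variable of some cell $(i,j)$ vanishes. If $t=1$ is reached first, stop.

Step 2. Let $S$ be the component of $B-(i,j)$ containing row $i$. Among the cells with row outside $S$ and column in $S$, take one of least reduced cost and put it in place of $(i,j)$. Return to step 1.

This is the classical parametric rule. Step 2 is one *iteration*, namely the exchange of procedure 5 in [8], and it preserves optimality. A candidate cell exists because $S$ and $V\setminus S$ are balanced. Just after the crossing the new basic variable $-\theta(S)$ is positive, and so are the others, by regularity. Hence at each nondegenerate point the procedure holds the unique feasible optimal basis.

On a segment, the variable of the leaving cell is negative at $\theta(1)$. The procedure is then a run of the OBM for the margins $\theta(1)$, with a particular choice among the negative cells. Let $I$ denote the number of iterations.

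THEOREM 5. *Let $C$ be a Gumbel matrix and let the path be regular. At a crossing with balanced pair $\{S,V\setminus S\}$, an iteration occurs with probability $1/\binom{N-2}{|S|-1}$. In particular, for a regular segment from $\theta$ to $\theta'$,*

$$\mathbf E\,I=\sum_{S:\ \theta(S)<0<\theta'(S)}\binom{N-2}{|S|-1}^{-1}.\tag{4}$$

*No regular path with the same ends has a smaller mean.*

Proof. Let $\theta^*$ be the crossing. Distinct cells of a basis split $V$ in distinct ways, so at most one of its basic variables vanishes at $\theta^*$. Such a variable changes sign there. Every basis feasible at $\theta^*$ is therefore feasible just before or just after the crossing. It follows that $\nu(\{\theta^*\})$ equals 2 if an iteration occurs, and 1 otherwise.

The partitions balanced at $\theta^*$ are $\{V\}$ and $\{S,V\setminus S\}$. Theorem 4 gives

$$\mathbf E\,\nu(\{\theta^*\})=1+\frac{(|S|-1)!\,(N-|S|-1)!}{(N-2)!},$$

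which proves the first assertion. A segment crosses once each hyperplane that separates its ends, and crosses no other. Every path with the same ends crosses these hyperplanes at least once. ∎

Let $V'$ be $V$ without row 1. Each complementary pair has exactly one member inside $V'$. Let $f_k$ be the fraction of the $k$-element sets $S\subset V'$ for which $\theta(S)$ and $\theta'(S)$ have opposite signs. Since $\binom{N-1}k=\frac{N-1}k\binom{N-2}{k-1}$, formula (4) becomes

$$\mathbf E\,I=(N-1)\sum_{k=1}^{N-1}\frac{f_k}{k}.\tag{5}$$

THEOREM 6. *For a Gumbel matrix, every regular segment satisfies $\mathbf E\,I\le(N-1)H_{m-1}$. If $2\le m\le n$, some regular segment satisfies $\mathbf E\,I\ge(N-1)(H_{m-1}-2)$.*

Proof. A given $k$-element set is the set of elements of a cycle of a uniformly random permutation of $V'$ with probability $\frac1k\binom{N-1}k^{-1}$. The sum in (5) is thus the expected number of cycles on which the two signs differ. The expected number of cycles meeting a given set of $s$ elements is $H_s$, because the permutation induced on that set is uniform. A cycle on which the signs differ must contain one of the $m-1$ rows of $V'$. This proves the upper bound.

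For the lower bound take $\theta$ with $a_2+\dots+a_m<\min_jb_j$, and $\theta'$ with $b'_2+\dots+b'_n<\min_ia'_i$. These conditions are open, so the segment can be taken regular. The signs differ on each cycle that contains a row and a column and avoids column 1. The expected number of cycles containing a row and a column is

$$H_{m-1}+H_n-H_{N-1}\ge H_{m-1}-1,$$

and at most one cycle contains column 1. ∎

Section 6 of [8] constructs an *initial basis* without any iterations. It is optimal, and it consists of all cells of row 1 and one cell in every other row. It is feasible for all margins with $a_2+\dots+a_m<\min_jb_j$, which we call *starting margins*.

COROLLARY 3. *For a Gumbel matrix and any fixed margins $M$, degenerate or not, procedure 1 solves $(C,M)$ from the initial basis in at most $(N-1)H_{m-1}$ iterations on average.*

Proof. Use a regular segment from starting margins to a point so close to $M$ that every cone $Q_B$ containing it also contains $M$. This choice does not involve $C$. Now apply theorem 6. ∎

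Let $\mathcal M_\rho$ be the set of margins with all $a_i$ and $b_j$ in $[1,\rho]$.

THEOREM 7. *Let $C$ be a Gumbel matrix, fix $\rho$, and let $N\to\infty$. The following estimates hold uniformly over regular segments.*

*a) If both ends lie in $\mathcal M_\rho$ and form the angle $\omega$, then $\mathbf E\,I=(\omega/\pi+o(1))N\ln N$.*

*b) If the segment leads from starting margins to a point of $\mathcal M_\rho$, then $\mathbf E\,I=(\frac12+o(1))N\ln N$.*

Proof. The terms with $k<\ln N$ or $k>N/2$ contribute $O(N\ln\ln N)$ to (5). It suffices to estimate $f_k$ uniformly for the remaining $k$.

We use the central limit theorem for sampling without replacement [9], in the vector form given by the Cramér–Wold device. Suppose that populations of $N-1$ uniformly bounded vectors have covariance matrices tending to $\Sigma$, and that $k\to\infty$ with $k\le N/2$. Then the centred sum of a sample of size $k$, divided by $\sqrt{k(1-k/N)}$, tends in law to the centred normal distribution with covariance $\Sigma$.

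a) Take the population $(\theta_v,\theta'_v)$, $v\in V'$. The sample sum has mean $O(1)$, so centring is unnecessary. The covariance matrix differs by $o(1)$ from $1/N$ times the Gram matrix of $\theta,\theta'$. Any sequence of instances has a subsequence along which this matrix converges. The limit has diagonal entries at least 1 and correlation $\lim\cos\omega$. Two centred jointly normal variables with correlation $\cos\omega$ have opposite signs with probability $\omega/\pi$. Hence $f_k-\omega/\pi\to0$ uniformly.

b) Here $f_k$ is the probability that the sample $S$ contains a column and that $\theta'(S)>0$. Since $m\le\rho n$, the first event has probability tending to 1. By the same limit theorem, the second has probability tending to $\frac12$. ∎

**8. An example.** Let $m=n=3$, and first take $K=\mathcal M$. A partition can be balanced exactly when each block contains a row and a column.

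| Block sizes | Number of partitions | $w(\Pi)/4!$ |
|---|---|---|
| 6 | 1 | 1 |
| 2, 4 | 9 | 1/4 |
| 3, 3 | 9 | 1/6 |
| 2, 2, 2 | 6 | 5/24 |

Formula (1) gives $1+\frac94+\frac32+\frac54=6=\binom42$, in agreement with [8].

Next let $M=(10,3,7;\,4,5,11)$, and start from the initial basis. The sets in (4) avoid row 1, contain a column, and have more supply than demand. Written by their margins, they are

$$(7;4),\quad(7;5),\quad(3,7;4),\quad(3,7;5),\quad(3,7;4,5).$$

The expected number of iterations is $\frac14+\frac14+\frac16+\frac16+\frac14=\frac{13}{12}$.

**9. Margins depending on $d$ parameters.** Let $\mu(K)$ be the least number of optimal bases whose cones cover $K$. This is the length of the shortest list of bases that solves all the problems $(C,M)$, $M\in K$. Clearly $\mu(K)\le\nu(K)$.

THEOREM 8. *For a Gumbel matrix and every fixed convex $K\subset\mathcal M$ of dimension $d$,*

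$$\mathbf E\,\mu(K)\le\sum_{r=0}^d\frac{\lambda^r}{r!},\qquad\lambda=(N-1)H_{m-1}.\tag{6}$$

*For each $d\ge1$ there is $\gamma_d>0$ such that, for $m=n$ large enough, some simplex $K$ of dimension $d$ has $\mathbf E\,\mu(K)\ge\gamma_d(N\ln N)^d$.*

Proof. *Upper bound.* For almost every $x\in\mathcal H$, the convex set $K_x=(K+x)\cap\mathcal M$ misses all $L_\Pi$ with $|\Pi|>d+1$. The product $\prod_{S\in\Pi}(|S|-1)!$ counts the permutations of $V$ with cycle partition $\Pi$, and every balanced block contains a row.

A permutation with $r+1$ cycles, each containing a row, is obtained from a permutation of the rows with $r+1$ cycles by inserting the columns one at a time. The insertions can be made in $(N-1)!/(m-1)!$ ways. The number of such permutations of the rows is

$$(m-1)!\;e_r\Big(1,\tfrac12,\dots,\tfrac1{m-1}\Big)\le(m-1)!\,\frac{H_{m-1}^r}{r!},$$

where $e_r$ is the elementary symmetric function. The partitions with $r+1$ blocks therefore contribute at most $\lambda^r/r!$ to (1). So $\mathbf E\,\nu(K_x)$ is at most the right side of (6).

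Take such vectors $x_s\to0$. For a given $C$, pass to a subsequence along which the list of optimal bases whose cones meet $K_{x_s}$ is constant and has length $\liminf\nu(K_{x_s})$. The cones are closed, so this list covers $K$. Thus $\mu(K)\le\liminf\nu(K_{x_s})$, and Fatou's lemma gives (6).

*Lower bound.* Let $U$ be $V$ without row 1 and column 1. Distribute the numbers $2,2^2,\dots,2^{d|U|}$ uniformly at random over the pairs $(l,v)\in\{1,\dots,d\}\times U$. The number at $(l,v)$ will be the supply or demand of $v$ in $\theta^l$. In $\theta^0$ give the rows of $U$ supply $1/N$ and its columns demand 1. Complete each of these vectors to a point of $\mathcal M$ by choosing $a_1$ and $b_1$. Let $K$ be the convex hull of $\theta^0,\dots,\theta^d$.

Consider disjoint sets $S_1,\dots,S_d\subset U$, each containing a row and a column. Call this tuple *good* if for every $p$:

1° the largest number on $\{1,\dots,d\}\times S_p$ stands at a pair $(p,v)$ with $v$ a row;

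2° for each $l\ne p$, the largest number on $\{l\}\times S_p$ stands at a column.

If rows make up the fraction $\phi_p$ of $S_p$, the tuple is good with probability $\prod_p\big(\phi_p(1-\phi_p)^{d-1}/d\big)$.

A power of 2 exceeds the sum of all smaller ones in our list. So for a good tuple the $d\times d$ matrix $Z_{pl}=\theta^l(S_p)$ has negative entries off the diagonal and positive row sums. It is diagonally dominant, hence nonsingular. Solve $(Zt)_p=-\theta^0(S_p)$, where the right sides are positive. If the least coordinate $t_p$ were nonpositive, we would have $(Zt)_p\le0$. Hence all $t_l$ are positive.

The point $(\theta^0+\sum t_l\theta^l)/(1+\sum t_l)$ lies in $K$ and balances $S_1,\dots,S_d$ and the remaining block $S_0$. The images of $\theta^0,\dots,\theta^d$ under $\theta\mapsto(\theta(S_p))_p$ are affinely independent, so $K$ is a $d$-simplex. Only strict inequalities were used, so the same holds for all small translates of $K$.

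Fix sizes $k_1,\dots,k_d$ between $\ln N$ and $\sqrt N$, and put $k_0=N-\sum_{p\ge1}k_p$. There are $N!/\prod_{p\ge0}k_p!$ tuples of disjoint subsets of $V$ with these sizes. Their terms $w(\Pi)/(N-2)!$ add up to

$$\frac{N(N-1)^d}{k_0k_1\cdots k_d}\ge\frac{(N-1)^d}{k_1\cdots k_d}.$$

All but a fraction $o(1)$ of these tuples lie in $U$ and have $\frac13\le\phi_p\le\frac23$ for every $p$. Each such tuple is good with probability at least $(3^{-d}/d)^d$. A partition comes from at most $d!$ tuples. Summing over the sizes, we find a placement of the powers of 2 for which theorem 4 gives $\mathbf E\,\nu(K+x)\ge\gamma_d(N\ln N)^d$ for all small $x$.

Finally, choose a small $x$ outside the boundaries of the convex sets $Q_B-K$. Every cone $Q_B$ that meets $K+x$ then contains a point of $K+x$ in its interior. By section 2, this gives $\mu(K+x)=\nu(K+x)$. ∎

**10. Other cost distributions.** We say that a continuous law has an *exponential lower tail* if, near $-\infty$, it has a density $\gamma e^{\kappa x}(1+O(e^{\kappa x}))$ with $\gamma,\kappa>0$. The logistic and Laplace laws are examples. So is the law of $c_{ij}$ when the profits $-c_{ij}$ are exponentially distributed.

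THEOREM 9. *Fix $\rho$ and a law with an exponential lower tail, and let $C'$ have independent entries with this law. For every regular segment in $\mathcal M_\rho$, the matrix $C'$ can be coupled with a Gumbel matrix $C$ so that procedure 1 visits the same bases for both with probability $1-o(1)$. The estimate is uniform as $N\to\infty$. In particular, for $C'$ and every $x>0$ we have $\mathbf P(I\ge x\lambda)\le1/x+o(1)$.*

Proof. *Step 1. Degrees.* Consider nondegenerate margins with entries in $[1,\rho]$, on any number of rows and columns. Draw a feasible basis with probability proportional to its weight, and let $v$ be a row.

We use the following consequence of the bijection of Lu and Song ([12], theorem 2.11 and proposition 2.4). List $v$ first and the other vertices in uniformly random order, and let $s_1,s_2,\dots$ be the partial sums of $\theta$. Then $d_v$ is distributed as the number of indices $l\ge2$ with

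$$\min(s_1,\dots,s_{l-1})>\max(s_l,0).$$

These are the new minima of the walk, up to and including its first nonpositive value.

While $s_l>0$, the unlisted entries have a negative sum, so at least a fraction $1/(1+\rho)$ of them are columns. Each column lowers the walk by at least 1. Put $R=\lceil\rho\rceil$ and $\varepsilon=(1+\rho)^{-R}$. From any position in $(0,\rho]$, the walk becomes nonpositive within $R$ steps with conditional probability at least $\varepsilon$. Applying this at the start and at every $R$-th new minimum gives

$$\mathbf P(d_v>Rs)\le(1-\varepsilon)^s,\qquad s=0,1,\dots\tag{7}$$

By symmetry (7) also holds for columns.

*Step 2. Potentials.* Group the bases whose cones meet the segment according to the first point at which they are feasible. One group belongs to the initial point. A basis in the group of a crossing with pair $\{S,V\setminus S\}$ consists of feasible bases $F_1,F_2$ for the two nondegenerate restrictions, together with any one cell joining the blocks in a prescribed direction. Summing over that cell gives the weight

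$$(|S|-1)(N-|S|-1)\,w(F_1)w(F_2).$$

By (7), the bases having a degree above $1+\ln^2N$ carry a fraction of the weight of each group which is $O(N^{-A})$ for every fixed $A$.

Put $\tau=N^{-3/4}$, and let $B$ have all degrees at most $1+\ln^2N$. We apply remark 1. A gamma variable of shape $d$ exceeds $y$ with probability at most $2^de^{-y/2}$, and $\sum\zeta_l$ has shape $N-1$. So, given that $B$ is optimal, all $\xi_i$ and $\zeta_j$ are at most $4\ln^2N$ and $\sum\zeta_l\ge N/2$, except with probability $O(N^{-A})$. For large $N$ these inequalities imply

$$e^{\alpha_i+\beta_j}<\tau\quad\text{for all }i,j.\tag{8}$$

By theorem 6 the expected number of visited bases is at most $1+\lambda$. Hence, with probability $1-o(1)$, every basis visited for $C$ satisfies (8).

*Step 3. Coupling.* After an increasing affine change of the costs, $e^{c'_{ij}}$ has density $1+O(y)$ near $y=0$, as does $e^{c_{ij}}$. The laws of $\min(e^{c_{ij}},\tau)$ and $\min(e^{c'_{ij}},\tau)$ then have squared Hellinger distance $O(\tau^3)$. Indeed, the densities contribute $O(\tau^3)$ and the atoms at $\tau$ contribute $O(\tau^4)$. Squared Hellinger distance is subadditive over independent coordinates, and $mn\tau^3\to0$. So the two truncated matrices can be coupled to agree with probability $1-o(1)$.

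When they agree, a basis that is optimal for $C$ and satisfies (8) has the same potentials for $C'$ and is optimal for $C'$. The feasible optimal basis is unique at each nondegenerate point, so the two runs coincide. The last assertion follows from theorem 6 and Markov's inequality. ∎

**11. The parametric rule and the original OBM.** For a Gumbel matrix with $m=n$ there are $4^{n+o(n)}$ optimal bases, yet any fixed margins are reached in $O(n\ln n)$ iterations on average. Formula (4) gives the exact mean effort of starting from a previously solved problem, as proposed in [8].

These results concern the parametric choice of the leaving cell. The method of [8] removes the cell with the most negative basic variable, and nothing is proved here about that rule. Nor do the results cover costs that are uniformly or exponentially distributed, since those laws are bounded below. We do not know whether the bound $O(N\ln N)$ holds, for all regular segments, for independent costs with an arbitrary common continuous law.

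**References**

[1] I. Adler and N. Megiddo, *A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension*, J. ACM 32 (1985), pp. 871–895.

[2] M. L. Balinski and A. Russakoff, *Faces of dual transportation polyhedra*, Math. Programming Study 22 (1984), pp. 1–8.

[3] A. Barvinok, *A Course in Convexity*, Amer. Math. Soc., Providence 2002.

[4] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin 1987.

[5] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, *Smoothed analysis of the successive shortest path algorithm*, SIAM J. Comput. 44 (2015), pp. 1798–1819.

[6] D. Dadush and N. Hähnle, *On the shadow simplex method for curved polyhedra*, Discrete Comput. Geom. 56 (2016), pp. 882–909.

[7] M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid, *On linear programs with random costs*, Math. Programming 35 (1986), pp. 3–16.

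[8] W. Grabowski and W. Szwarc, *Optimum transportation bases*, Zastosow. Matem. 9 (1968), no. 4.

[9] J. Hájek, *Limiting distributions in simple random sampling from a finite population*, Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960), pp. 361–374.

[10] Z. Kabluchko, *An identity for the coefficients of characteristic polynomials of hyperplane arrangements*, Discrete Comput. Geom. 70 (2023), pp. 1476–1498.

[11] Yu. Kochetkov, *Enumeration of one class of plane weighted trees*, arXiv:1310.6208.

[12] S. Lu and Y. Song, *Enumeration of weighted plane trees by a permutation model*, arXiv:2601.07544.

[13] G. Mordant, *A central limit theorem for the random assignment problem*, arXiv:2608.05123.

[14] J. B. Orlin, S. A. Plotkin and É. Tardos, *Polynomial dual network simplex algorithms*, Math. Programming 60 (1993), pp. 255–276.

[15] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming 5 (1973), pp. 255–266.

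**SUMMARY**

For an $m\times n$ transportation problem with independent Gumbel costs, we give an exact formula for the expected number of dual feasible bases that are also feasible somewhere in a prescribed convex set of margins. It yields the exact mean number of iterations of the parametric dual simplex method along any fixed path in general position. On a segment this mean is at most $(m+n-1)H_{m-1}$, whatever the margins, and for $2\le m\le n$ this bound is sharp up to $O(m+n)$. For $m=n$ and fixed $d$, the worst $d$-parameter family of margins needs $\Theta((n\ln n)^d)$ bases on average. For segments whose supplies and demands are of comparable size, the bound $O((m+n)\ln(m+n))$ extends, in probability, to a class of cost laws with an exponential lower tail.
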